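\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}

\def\n{\Vert}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\def\R{{\mathbb{R}}}
\def\M{{\mathcal{M}}}
\def\ii{{\mathrm{i}}}
\def\KL{{\mathrm{KL}}}

\title{The price of a random transfer matrix in worst-risk minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the worst risk minimizer of Kennerberg and Wit can be estimated when the noise has only $\zeta\in[2,4]$ moments and the shifts have $\eta\ge\zeta$ moments. We assume that the transfer matrix $B$, the noise and the shifts are independent, that the noise or the shifts are centred, that $(I-B)^{-1}$ is bounded, and that the shifts move the covariates in every direction. The dimension is fixed and the observational sample is the largest. Our lower and upper bounds match up to constants, uniformly in the sample sizes, the confidence level, the shift strength, the variance of $B$ and the size of the mean shifts. Let $n$ be the smallest sample size, and let the shift strength be infinite, or let $\zeta>2$ and the observational sample be large enough. For deterministic $B$ the rate is then $n^{-(\eta-2)/(2\eta-\zeta)}$, which approaches $n^{-1/2}$ as $\eta$ grows, whereas the plug-in estimator can be as slow as $n^{-(1-2/\zeta)}$. A random $B$ stops this gain at $n^{-(\zeta-1)/(\zeta+2)}$, or at $n^{-\zeta/(\zeta+4)}$ if the shifts are centred. One coefficient with two values is enough, in an acyclic graph in the first case and in a feedback loop in the second. The loss disappears if observational and shifted data come in blocks that share their draw of $B$, with a block size that depends only on $\eta$.
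\end{abstract}

\section{Introduction}
Several methods for prediction under distribution shift start from a target $Y$ and covariates $X$ that solve
\begin{equation}\label{intro}
\begin{bmatrix} Y\\ X\end{bmatrix}=B\begin{bmatrix} Y\\ X\end{bmatrix}+\epsilon+A,
\end{equation}
where the law of the noise $\epsilon$ is common to all environments and the shift $A$ is not. Examples are the causal Dantzig \citep{dantzig}, anchor regression \citep{anchor} and causal regularization \citep{kania}, in all of which the transfer matrix $B$ is deterministic. \cite{KW} let $B$ be random. The coefficient $\beta_\gamma$ that minimizes the worst risk over a set of stronger shifts then has the same closed form as before, and they prove concentration and conditional moment bounds for its plug-in estimator. These bounds need not tend to zero unless the data have more than four moments. Consistency under second moments is known for related estimators \citep{KW2,berarducci}. We know of no published bound that shows whether the randomness of $B$ makes $\beta_\gamma$ harder to estimate.

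There is a standard way to improve on the plug-in estimator. With $\zeta\in(2,4]$ moments and $n$ observations, a truncated mean estimates a second moment to within $(t/n)^{1-2/\zeta}$ with probability $1-e^{-t}$, and for a single sample this is optimal \citep{bubeck,devroye}. Applied to each environment separately, this gives the same rate for $\beta_\gamma$. It makes no use of the fact that the environments have the same noise. That fact matters when the noise, which contains the hidden confounders, has heavier tails than the shifts.

In this paper we find the minimax rate for systems in which $B$, $\epsilon$ and $A$ are independent, under the moment and non-degeneracy conditions of Definition~\ref{class} and with the observational sample the largest. Suppose that the noise has $\zeta\le4$ moments and the shifts have $\eta\ge\zeta$. Apart from a term that involves only the observational sample size and vanishes at $\gamma=\infty$, the answer is as follows. First, for deterministic $B$ the rate is $n^{-(\eta-2)/(2\eta-\zeta)}$, so when $\zeta<4$ each further moment of the shifts helps. Secondly, for random $B$ the number $\eta$ must be replaced by $\eta\wedge(\zeta+1)$, or by $\eta\wedge(\zeta+2)$ if the shifts are centred. For $\zeta=3$ and large $\eta$, the standard exponent $1/3$ can thus be raised to $2/5$ in general, to $3/7$ for centred shifts, and almost to $1/2$ for deterministic $B$. Thirdly, we determine how the rate passes from one case to another as the variance of $B$ and the mean shifts tend to zero. The lower bounds for random $B$ come from two examples with bounded shifts. In each, a system with one random coefficient is imitated by a deterministic system exactly, except in the far tail of one shifted environment.

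Our estimator divides two empirical characteristic functions, as is usual in deconvolution with an unknown error law \citep{diggle,neumann,johannes}. Moments in deconvolution are treated by \cite{hall}, and the covariance of a Gaussian signal under heavy-tailed errors by \cite{belomestny}. That a relation between two heavy-tailed samples can be exploited is also the theme of \cite{fithian} and \cite{athey}, where the relation is parametric. With a random $B$ the shifted law need not be a convolution of the observational law with anything. We show that the resulting bias of deconvolution is at most proportional to the variance of $B$, and that no other method has a better minimax rate.

Section~\ref{sec:model} describes the model. Theorem~\ref{main} in section~\ref{sec:rate} gives the minimax rate, and is followed by the proof of the lower bound and two corollaries. Section~\ref{sec:plugin} compares this rate with the plug-in estimator. In section~\ref{sec:blocks}, Theorem~\ref{blocks} shows that the randomness of $B$ costs nothing if small blocks of observations share it. Section~\ref{sec:discussion} is a discussion, and section~\ref{sec:proofs} contains the proofs of the upper bounds.

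\section{A multi-environment setting with heavy-tailed noise}
\label{sec:model}
Let $B$ be a random $(p+1)\times(p+1)$ matrix with $I-B$ invertible, and put $T=(I-B)^{-1}$. There are $k$ shifts $A_1,\dots,A_k$, and $A_0=0$ corresponds to the observational environment. In environment $i$ we observe the solution of \eqref{intro},
\begin{equation}\label{sem}
S^i=\begin{bmatrix}Y^{A_i}\\ X^{A_i}\end{bmatrix}=T(\epsilon+A_i),\qquad 0\le i\le k.
\end{equation}
We write $\n\cdot\n$ for the Euclidean norm and its operator norm. Fix a unit vector $w\in\R^k$ with non-zero entries, and let
$$\Sigma=\E\left[T\epsilon\epsilon^TT^T\right],\qquad \Delta_i=\E\left[TA_iA_i^TT^T\right],\qquad \Delta=\sum_{i=1}^kw_i^2\Delta_i .$$
Blocks of such matrices carry the indices $Y$ and $X$.

\begin{defin}[Model class]\label{class}
Fix $2\le\zeta\le4$, $\zeta\le\eta<\infty$ and $K\ge1$. For $\sigma,\mu\in[0,1]$, let $\M(\sigma,\mu)$ be the set of systems \eqref{sem} such that, for $1\le i\le k$,
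\begin{itemize}
\item[1)] $B$, $\epsilon$ and $A_i$ are mutually independent, and $\E\epsilon=0$ or $\E A_i=0$;
\item[2)] $\n T\n\le K$ a.s., $\E\n\epsilon\n^\zeta\le K$ and $\E\n A_i\n^\eta\le K$;
\item[3)] $\Delta_{XX}\succcurlyeq K^{-1}I$;
\item[4)] $\E\n B-\E B\n^2\le\sigma^2$ and $\n\E A_i\n\le\mu$.
\end{itemize}
\end{defin}

\subsubsection*{A short discussion of the assumptions}
Condition 1) implies $\E[\epsilon A_i^T\mid B]=0$, the orthogonality assumed by \cite{KW}, and condition 3) quantifies their assumption that $G_\Delta=\Delta_{XX}$ is non-singular. Lower bounds over $\M(\sigma,\mu)$ therefore apply to their model. As in that model, the components of the noise may be dependent, the graph of $B$ may have cycles, and the target may be shifted. The case $\sigma=0$ is that of a deterministic transfer matrix, and $\mu=0$ is that of centred shifts. None of the laws involved is known to the statistician.

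\subsection{The worst risk minimizer}
Consider all new shifts $A$ that satisfy condition 1) and
$$\E\left[AA^T\right]\preccurlyeq\frac{1+\gamma}{2}\sum_{i=1}^kw_i^2\,\E\left[A_iA_i^T\right].$$
For $\beta\in\R^p$ let $\bar\beta=(1,-\beta^T)^T$. The quadratic risk of $\beta$ under the shift $A$ is $\bar\beta^T(\Sigma+\E[TAA^TT^T])\bar\beta$. Its supremum is $\bar\beta^T(\Sigma+\frac{1+\gamma}2\Delta)\bar\beta$, attained by a centred Gaussian shift. We divide by $(1+\gamma)/2$ in order to include $\gamma=\infty$.

\begin{defin}[Minimizer and normalized minimal risk]
For $\gamma\in[0,\infty]$ let $M=\Delta+\frac{2}{1+\gamma}\Sigma$ and
\begin{equation}\label{target}
\beta_\gamma=M_{XX}^{-1}M_{XY},\qquad R_\gamma=M_{YY}-M_{YX}M_{XX}^{-1}M_{XY}.
\end{equation}
\end{defin}
Since $\E[S^i(S^i)^T]=\Sigma+\Delta_i$, this $\beta_\gamma$ is exactly the vector $(G_++\gamma G_\Delta)^{-1}(Z_++\gamma Z_\Delta)$ of \citet[Proposition 3]{KW}. They describe the new shifts through the second moment of $\sum_iw_iA_i$, which agrees with the description above when $\E[A_iA_j^T]=0$ for $i\ne j$.

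\section{Minimax estimation of the minimizer and minimal risk}
\label{sec:estimation}
We use the sampling scheme of \cite{KW}. There are $n_i$ independent copies of $S^i$, and the $k+1$ samples are independent, so every observation has its own draw of $B$. We assume that the observational sample is the largest, and write
$$N=n_0=\max_{i}n_i,\qquad n=\min_in_i .$$
From now on $c$ and $C$ denote positive constants that depend only on $p,k,w,\zeta,\eta$ and $K$, and may change from line to line.

\subsection{The minimax rate}
\label{sec:rate}
For $2\le t\le n$ let $\rho=\rho_0+\rho_1+\rho_2+\rho_3$, where, with the convention $0^0=1$,
\begin{align*}
\rho_0&=\frac1{1+\gamma}\left(\frac tN\right)^{1-\frac2\zeta}, &
\rho_1&=\left(\frac tn\right)^{\frac{\eta-2}{2\eta-\zeta}},\\
\rho_2&=(\sigma^2)^{\frac{4-\zeta}{\zeta+4}}\left(\frac tn\right)^{\frac{\zeta}{\zeta+4}}, &
\rho_3&=(\sigma^2\mu)^{\frac{4-\zeta}{\zeta+2}}\left(\frac tn\right)^{\frac{\zeta-1}{\zeta+2}} .
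\end{align*}

\begin{thm}\label{main}
There is $K_0=K_0(p,w,\zeta,\eta)$ such that the following holds if $K\ge K_0$, for all $\gamma\in[0,\infty]$, $\sigma,\mu\in[0,1]$ and $2\le t\le n$.
\begin{itemize}
\item All estimators $\hat\beta$ and $\hat R$ satisfy
$$\sup_{\M(\sigma,\mu)}\P\left(\n\hat\beta-\beta_\gamma\n\ge c\rho\right)\ge e^{-t},\qquad
\sup_{\M(\sigma,\mu)}\P\left(|\hat R-R_\gamma|\ge c\rho\right)\ge e^{-t}.$$
\item There are estimators $\hat\beta$ and $\hat R$, depending on $t$ and the parameters of the class, with
$$\sup_{\M(\sigma,\mu)}\E\left[\left(\n\hat\beta-\beta_\gamma\n+|\hat R-R_\gamma|\right)^t\right]^{1/t}\le C\rho .$$
In particular their error exceeds $eC\rho$ with probability at most $e^{-t}$.
\end{itemize}
\end{thm}

The terms $\rho_2$ and $\rho_3$ are the price of the random transfer matrix. Each of the four terms is produced by observations of a particular size, namely
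$$L_0=\left(\frac Nt\right)^{\frac1\zeta},\quad L_1=\left(\frac nt\right)^{\frac1{2\eta-\zeta}},\quad
L_2=\left(\frac{\sigma^4n}t\right)^{\frac1{\zeta+4}},\quad L_3=\left(\frac{\sigma^4\mu^2n}t\right)^{\frac1{\zeta+2}} .$$
We have $\rho_j=L_j^{2-\zeta/2}\sqrt{t/n}$ for $j=1,2,3$. Moreover, whenever the $L_j$ in question is positive,
\begin{equation}\label{rhoL}
\rho_0=\frac{L_0^{2-\zeta}}{1+\gamma},\qquad\rho_1=L_1^{2-\eta},\qquad\rho_2=\sigma^2L_2^{-\zeta},\qquad\rho_3=\sigma^2\mu L_3^{1-\zeta}.
\end{equation}
We prove the first claim here and the second in section~\ref{sec:upper}.

\begin{proof}[Proof of the first claim]
\textbf{Step 1}: Reduce to pairs of systems.\\
For two systems $P$ and $Q$, let $\KL$ be the Kullback--Leibler divergence of the law of all the data under $P$ from that under $Q$. The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\KL}$ for every event $E$ \citep[Chapter 2]{tsybakov}. Also $\frac14e^{-t/4}\ge e^{-t}$ for $t\ge2$. Hence, if $\KL\le t/4$ and a parameter differs by $2r$ between $P$ and $Q$, then every estimator of it has error at least $r$ with probability at least $e^{-t}$ under one of the two.

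Let $j_*\in\{1,2,3\}$ maximize $L_j$. Then $L_{j_*}\ge1$ and $\rho\le\rho_0+3\rho_{j_*}$. For $j\in\{0,j_*\}$ we put
$$L=C_0L_j,\qquad\delta=L^{-\zeta},$$
where $C_0\ge8$. We will construct $P,Q\in\M(\sigma,\mu)$ with $\KL\le CC_0^{-2}t$, where neither $C$ nor $K_0$ depends on $C_0$. We then fix $C_0$ so that $\KL\le t/4$. It suffices that both $\beta_\gamma$ and $R_\gamma$ differ by at least $c\rho_j$ between $P$ and $Q$.

Relabel the environments so that $n_1=n$, and take $A_i=0$ for $i\ge2$. The covariates $X(2),\dots,X(p)$ get no edges and no noise, and in environment 1 they are shifted by independent random signs. They affect neither $\KL$, nor $R_\gamma$, nor the first coordinate of $\beta_\gamma$. We therefore describe only the pair $(Y,X)=(Y,X(1))$. Throughout, $V$ is a uniform random sign, independent of everything else. We use freely that the Kullback--Leibler divergence is jointly convex and is bounded by the $\chi^2$ divergence.

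\medskip\noindent
\textbf{Step 2}: A feedback loop, and the terms $\rho_0$ and $\rho_1$.\\
Let $\tau\in[1,2]$, $H$ and $U$ be independent, with $H$ and $U$ symmetric and $\E|H|^\zeta+\E|U|^\eta$ bounded. Take
\begin{equation}\label{loop}
B=\begin{bmatrix}0&1\\1-1/\tau&0\end{bmatrix},\qquad
\epsilon=\begin{bmatrix}0\\H\end{bmatrix},\qquad
A_1=\begin{bmatrix}-V\\U+V\end{bmatrix}.
\end{equation}
Then $Y=\tau(H+U)$ and $X=Y+V$ in environment 1, while $Y=X=\tau H$ in the others. Conditions 1)--3) hold for large $K$, and $\E A_1=0$. With
$$\Theta=w_1^2\,\E[\tau^2U^2]+\frac2{1+\gamma}\E[\tau^2H^2]$$
we have $M_{YY}=M_{XY}=\Theta$ and $M_{XX}=\Theta+w_1^2$, so
\begin{equation}\label{theta}
\beta_\gamma=\frac\Theta{\Theta+w_1^2},\qquad R_\gamma=\frac{w_1^2\,\Theta}{\Theta+w_1^2}.
\end{equation}
Since $0\le\Theta\le C$, it is enough to separate the values of $\Theta$.

For $j=0$ take $\tau=1$ and $U=0$. Under $P$ let $H=0$. Under $Q$ let $H=\pm L$ with probability $\delta/2$ each, and $H=0$ otherwise. Then $\KL\le-(k+1)N\log(1-\delta)\le CC_0^{-\zeta}t$, and $\Theta$ differs by $2L^{2-\zeta}/(1+\gamma)\ge c\rho_0$.

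For $j=1$ take $\tau=1$. In both systems let $H/L$ have the law $\lambda$ on the integers with $\lambda(0)=1-\delta$ and $\lambda(l)=\delta2^{-|l|-1}$ for $l\ne0$. Under $Q$ let $U=0$. Under $P$ let $U=\pm L$ with probability $L^{-\eta}/2$ each, and $U=0$ otherwise. Only environment 1 differs between the systems. There $Y/L$ has law $\lambda$ under $Q$ and law $\lambda+L^{-\eta}(\lambda'-\lambda)$ under $P$, where $\lambda'(l)=\frac12(\lambda(l-1)+\lambda(l+1))$. Since $\lambda'\le2\lambda/\delta$, we get
$$\KL\le2nL^{-2\eta}/\delta=2C_0^{\zeta-2\eta}t.$$
The values of $\Theta$ differ by $w_1^2L^{2-\eta}\ge c\rho_1$.

\medskip\noindent
\textbf{Step 3}: Centred shifts and the term $\rho_2$.\\
We use \eqref{loop} with a noise density that is a pure power on $[-L,L]$. Rescaling this noise changes its density on that interval only by a constant factor. The larger value of $\tau$ then seems to occur slightly less often than it does.

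Fix a smooth even function $h:\R\to(0,1]$ with $h(u)=1$ for $|u|\le1$ and $h(u)=|u|^{-6}$ for $|u|\ge2$. Then
\begin{equation}\label{h}
|u^lh^{(l)}(u)|\le Ch(u)\ \ (l\le3),\qquad ch(u)\le h(\vartheta u)\le Ch(u)\ \ (\tfrac12\le\vartheta\le2).
\end{equation}
Define the probability density
$$f_1(y)=\frac{c_\delta}L\left|\frac yL\right|^{\delta-1}h\left(\frac yL\right).$$
The normalizing constant satisfies $c_\delta\le\delta/2$, because $\int_{-1}^1|u|^{\delta-1}du=2/\delta$. Consequently
\begin{equation}\label{f1}
\int|y|^\zeta f_1(y)\,dy\le C\delta L^\zeta=C,\qquad\int_{|y|\ge L/2}f_1(y)\,dy\le C\delta .
\end{equation}
Let $a=1+\sigma$, $f_a(y)=a^{-1}f_1(y/a)$, $\bar f=\frac12(f_1+f_a)$ and $\pi=1/(1+a^\delta)$. Write $\lambda_r$ for the uniform law on $\{-r,r\}$.
\begin{itemize}
\item Under $P$, $\tau$ is uniform on $\{1,a\}$, $H$ has density $f_1$ and $U$ has law $\lambda_1$.
\item Under $Q$, $\tau=1$, $H$ has density $\bar f$ and $U$ has law $(1-\pi)\lambda_1+\pi\lambda_a$.
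\end{itemize}
The only random entry of $B$ lies in $[0,\sigma]$, so both systems belong to $\M(\sigma,0)$. The law of $\tau H$ is the same in both, and so only environment 1 differs. Since $a^\delta\le2$ and $\log a\ge\sigma/2$,
$$\Theta_P-\Theta_Q=w_1^2(a^2-1)\left(\frac12-\pi\right)=w_1^2(a^2-1)\frac{a^\delta-1}{2(a^\delta+1)}\ge\frac{w_1^2\sigma^2\delta}6\ge c\rho_2 .$$

In environment 1 the densities of $Y$ are
$$f_P=\tfrac12f_1*\lambda_1+\tfrac12f_a*\lambda_a,\qquad f_Q=(1-\pi)\bar f*\lambda_1+\pi\bar f*\lambda_a .$$
Thus $f_P-f_Q=d*(\lambda_a-\lambda_1)$, where $d=\frac12((1-\pi)f_a-\pi f_1)$. We chose $\pi$ so that $(1-\pi)a^{-\delta}=\pi$. With $u=y/L$ this gives
$$d(y)=\frac{\pi c_\delta}{2L}|u|^{\delta-1}\left(h(u/a)-h(u)\right)=-\frac{\pi c_\delta}{2L}|u|^{\delta-1}\int_{1/a}^1uh'(\vartheta u)\,d\vartheta .$$
So $d$ vanishes on $[-L,L]$ and is smooth, and \eqref{h} shows that $|d''|\le C\sigma L^{-2}f_1$. If $|y|\ge L/2$ and $|z-y|\le2$, then $cf_1(y)\le f_1(z)\le Cf_1(y)$. It follows that
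$$|f_P(y)-f_Q(y)|=\frac12\left|\int_1^a\left(d'(y+r)-d'(y-r)\right)dr\right|\le C\sigma^2L^{-2}f_1(y)1_{|y|\ge L/2},$$
and that $f_Q(y)\ge cf_1(y)$ for $|y|\ge L/2$. By \eqref{f1},
$$\KL\le n\int\frac{(f_P-f_Q)^2}{f_Q}\le Cn\sigma^4L^{-4}\delta=CC_0^{-\zeta-4}t .$$

\medskip\noindent
\textbf{Step 4}: Mean shifts and the term $\rho_3$.\\
Here $j_*=3$, so $L_3^{\zeta+2}=\mu^2L_2^{\zeta+4}\le\mu^2L_3^{\zeta+4}$. In particular $\mu L\ge1$.

Let $\xi\in\R^2$ have density $f(z)$ proportional to $(1+\n z-(1,0)^T\n^2)^{-4}$. It has mean $(1,0)^T$ and a finite fourth moment. Put $\ell=\delta L/(1-\delta)\le1$. Let $\epsilon_*$ equal $(-\ell,0)^T$ with probability $1-\delta$, which we call the bulk, and $L\xi$ with probability $\delta$, which we call the tail. Then $\E\epsilon_*=0$ and $\E\n\epsilon_*\n^\zeta\le C$. Let $b$ and $b'$ be uniform on $\{-\sigma,\sigma\}$, with $b,b',\epsilon_*,V$ independent, and put
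$$\alpha=\mu+V,\qquad T_b=\begin{bmatrix}1&0\\b&1\end{bmatrix}.$$
\begin{itemize}
\item Under $P$, the only edge is $Y\to X$, with coefficient $b$, so that $T=T_b$. The noise is $\epsilon_*$, and $A_1=(\alpha,\,V+\ell b')^T$.
\item Under $Q$, $B=0$. The noise is $T_b\epsilon_*$, and $A_1=(\alpha,\,V+(\alpha-\ell)b')^T$.
\end{itemize}
In both systems the noise is centred, the shift is bounded with mean $(\mu,0)^T$, and $\Delta_{XX}\ge w_1^2$. So both belong to $\M(\sigma,\mu)$, and again only environment 1 differs. They have the same $M_{YY}$. Both have $M_{XY}=w_1^2$, since $\E b=0$ and $f$ is even in its second argument. The values of $M_{XX}\in[w_1^2,C]$ differ by
$$w_1^2\sigma^2\left(\E\alpha^2+\ell^2-\E(\alpha-\ell)^2\right)=2w_1^2\sigma^2\mu\ell\ge c\rho_3 .$$
By \eqref{target}, $\beta_\gamma$ and $R_\gamma$ also differ by at least $c\rho_3$.

On the bulk, an observation from environment 1 equals
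$$\begin{bmatrix}\alpha-\ell\\V+(\alpha-\ell)b+\ell b'\end{bmatrix}\text{ under }P,\qquad
\begin{bmatrix}\alpha-\ell\\V+(\alpha-\ell)b'-\ell b\end{bmatrix}\text{ under }Q .$$
These vectors have the same law. Hence $\KL\le n\delta\int(f_P-f_Q)^2/f_Q$, where $f_P$ and $f_Q$ now denote the conditional densities of an observation on the tail.

Fix $z\in\R^2$. For $|r|\le1$ and $\n x\n\le6$ put $F(r,x)=L^{-2}f(T_r^{-1}(z-x)/L)$, and let $F_0=F(0,0)$. Every derivative of $f$ of order $l\le3$ is bounded by $C(1+\n\cdot\n)^{-l}f$. Differentiating $F$ in $r$ amounts to applying $-\omega_1\partial/\partial\omega_2$ to $f(\omega)$. Therefore
\begin{equation}\label{F}
F\ge cF_0,\qquad\n\nabla_x^lF\n+\n\partial_r\nabla_x^lF\n\le CL^{-l}F_0\quad(l=1,2).
\end{equation}
With $x_0=(\alpha,V)^T$ and $e_2=(0,1)^T$,
$$f_P(z)=\E F\left(b,x_0+(\alpha b+\ell b')e_2\right),\qquad f_Q(z)=\E F\left(b,x_0+(\alpha-\ell)b'e_2\right).$$
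Expand both to first order around $x_0$. The increments are at most $3\sigma$ in size, and the terms linear in $b'$ have mean zero. So
$$f_P(z)-f_Q(z)=\E\left[\alpha b\,\partial_{x_2}F(b,x_0)\right]+O(\sigma^2L^{-2}F_0)=\sigma^2\,\E\left[\alpha\Psi(x_0)\right]+O(\sigma^2L^{-2}F_0),$$
where $\Psi(x)=\frac1{2\sigma}\int_{-\sigma}^\sigma\partial_r\partial_{x_2}F(r,x)\,dr$. By \eqref{F}, $|\Psi(0)|\le CL^{-1}F_0$ and $|\Psi(x_0)-\Psi(0)|\le CL^{-2}F_0$. Since $\E\alpha=\mu\ge1/L$, we conclude that $|f_P(z)-f_Q(z)|\le C\sigma^2\mu L^{-1}F_0$. Finally $f_Q(z)\ge cF_0$, and $F_0$ is a probability density in $z$. Hence
$$\KL\le Cn\delta\sigma^4\mu^2L^{-2}=CC_0^{-\zeta-2}t,$$
which completes the proof.
\end{proof}

\begin{rema}
In the pairs for $\rho_1$, $\rho_2$ and $\rho_3$ the two observational laws coincide. The lower bound $c(\rho_1+\rho_2+\rho_3)$ therefore holds even if the observational law is known exactly.
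\end{rema}

The first corollary says that a random transfer matrix limits the number of moments of the shifts that any estimator can use.

\begin{corollary}\label{rates}
In the setting of Theorem~\ref{main}, fix $t$ and let $n\to\infty$. Suppose that $\gamma=\infty$, or that $\zeta>2$ and $N\ge n^{\zeta/(2\zeta-4)}$. For fixed $\sigma$ and $\mu$ the minimax rate is $n^{-(\eta_*-2)/(2\eta_*-\zeta)}$, where
$$\eta_*=\begin{cases}\eta&\text{if }\sigma=0,\\ \eta\wedge(\zeta+2)&\text{if }\sigma>0\text{ and }\mu=0,\\ \eta\wedge(\zeta+1)&\text{if }\sigma>0\text{ and }\mu>0.\end{cases}$$
If $\zeta<4$ and $\sigma,\mu$ depend on $n$, then the rate is that of a deterministic transfer matrix if and only if
$$\sigma^2=O\left(n^{-\frac{\eta-\zeta-2}{2\eta-\zeta}}\right)\quad\text{and}\quad\sigma^2\mu=O\left(n^{-\frac{\eta-\zeta-1}{2\eta-\zeta}}\right).$$
\end{corollary}
\begin{proof}
The assumptions give $\rho_0=O(n^{-1/2})=O(\rho_1)$. The exponents of $t/n$ in $\rho_1,\rho_2,\rho_3$ are the values of the non-decreasing function $x\mapsto(x-2)/(2x-\zeta)$ at $\eta$, $\zeta+2$ and $\zeta+1$. The last two conditions say that $L_2=O(L_1)$ and $L_3=O(L_1)$.
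\end{proof}

For large $\eta$, fluctuations of the coefficients somewhat larger than $n^{-1/4}$ thus already change the rate. For inference, the mere possibility of such fluctuations has the same cost.

\begin{corollary}
In the setting of Theorem~\ref{main}, take $t=2$. Suppose that a confidence set covers $\beta_\gamma$ with probability at least $0.95$ throughout $\M(\sigma,\mu)$. Then there is a system in this class with deterministic $B$ under which the set has diameter at least $c\rho$ with probability at least $0.4$.
\end{corollary}
\begin{proof}
In each pair above, $Q$ has deterministic $B$ and $\KL\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Under $Q$ the set therefore contains both values of $\beta_\gamma$ with probability at least $1-0.05-0.55$.
\end{proof}

\subsection{Comparison with the plug-in estimator}
\label{sec:plugin}
Taking $t=q$ in the second claim of Theorem~\ref{main} bounds the $q$-th central moment of $\hat\beta$ by $(2C\rho)^q$. In contrast to \citet[Theorem 3]{KW}, this needs no conditioning on the Gram matrix, and the moment assumptions do not grow with $q$. The following elementary example shows that a change of estimator is needed to reach the rate $\rho$.

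\begin{prop}
Let $k=p=1$, $n\ge2$ and $K\ge K_0$. Suppose that $\gamma=1$, or that $\gamma=\infty$ and $N=n$. There is a system in $\M(0,0)$ with bounded shifts under which the plug-in estimator has error at least $\frac14n^{-(1-2/\zeta)}$ with probability at least $1/(8e)$.
\end{prop}
\begin{proof}
In \eqref{loop} take $\tau=1$ and $U=0$. Let $H=\pm n^{1/\zeta}$ with probability $1/(2n)$ each, and $H=0$ otherwise. Put $x=n^{2/\zeta-1}\le1$ and $x'=n^{1/\zeta-1}\le x$.

For $\gamma=1$ the plug-in estimator is least squares in the shifted sample, and $\beta_1=x/(1+x)$ by \eqref{theta}. With probability $(1-1/n)^n\ge1/4$ all targets in that sample vanish, and so does the estimator.

For $\gamma=\infty$ we have $\beta_\infty=0$. With probability at least $\frac14\cdot\frac1e\cdot\frac12$, the two samples together contain exactly one non-zero $H$, it lies in the shifted sample, and it has the sign of the corresponding $V$. The estimator then equals $(x+x')/(1+x+2x')\ge x/4$.
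\end{proof}

\subsection{Observations that share their transfer matrix}
\label{sec:blocks}
In the population model of \cite{KW} one matrix $B$ serves all environments, but in their sampling scheme no two observations share it. The terms $\rho_2$ and $\rho_3$ are a consequence of this scheme. To see this, let $m=2\vee\lceil\eta/2\rceil$. A \emph{block} for environment $i\ge1$ consists of two observations from that environment and $2m-2$ observational ones. They are generated with a single draw of $B$ and with independent draws of the noise and the shift, as with repeated measurements on one unit.

\begin{thm}\label{blocks}
Suppose that the data consist of $n$ blocks for each shifted environment and $N\ge n$ further observational data points, all mutually independent. Then both claims of Theorem~\ref{main} hold with $\rho_0+\rho_1$ in place of $\rho$, for all $\sigma,\mu\in[0,1]$.
\end{thm}

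The block size does not grow with $n$ or $p$, and the estimator makes no attempt to recover the individual draws of $B$. The proof is in section~\ref{sec:blockproof}.

\section{Discussion}
\label{sec:discussion}
A random transfer matrix leaves the formula for the worst risk minimizer unchanged, but it can make that minimizer polynomially harder to estimate. In the setting of Corollary~\ref{rates}, for fixed $\sigma,\mu>0$, this happens exactly when $\zeta<4$ and $\eta>\zeta+1$. For centred shifts the second condition becomes $\eta>\zeta+2$. When the shifts have no more moments than the noise, the rate is $(t/n)^{1-2/\zeta}$ whatever the variance of $B$, and treating each environment separately is already optimal.

The results have several limits. The constants depend on the dimension. The upper bounds use independence, and the estimators are tuned with the parameters of the class. The example for $\rho_2$ needs a feedback loop, unlike the one for $\rho_3$, and we do not know the minimax rate for centred shifts when all values of $B$ respect one causal order. We also do not know the smallest block size for which Theorem~\ref{blocks} holds.

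\section{Additional proofs}
\label{sec:proofs}
\subsection{Proof of the second claim of Theorem~\ref{main}}
\label{sec:upper}
We write $\n\cdot\n_t$ for the norm of $L^t(\P)$. Let $\bar\xi$ be the mean of $n'$ independent copies of a variable $\xi$ with $|\xi|\le b$. Integrating Bernstein's inequality \citep[Chapter 2]{BLM} gives, for $t\ge2$ and a universal $C$,
\begin{equation}\label{bern}
\n\bar\xi-\E\xi\n_t\le C\left(\sqrt{\mathrm{Var}(\xi)\,t/n'}+bt/n'\right).
\end{equation}
If we know only that $\E\xi^2\le C$, and $n'\ge n$, we may first clip $\xi$ at $\pm\sqrt{n/t}$. This changes its mean by at most $C\sqrt{t/n}$. By \eqref{bern}, the resulting \emph{clipped mean} estimates $\E\xi$ with $L^t$ error at most $C\sqrt{t/n}$.

Fix a smooth even $\psi:\R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $L\ge1$ let
$$g_L(y)=y^2\psi(y/L),\qquad r_L(y)=y^2-g_L(y).$$
The function $r_1$ vanishes on $[-1,1]$ and has bounded second and third derivatives. By scaling,
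\begin{equation}\label{r}
|r_L''(y)|\le C1_{|y|>L},\qquad|r_L''(y+z)-r_L''(y)|\le C\frac{|z|}L1_{|y|+|z|>L}.
\end{equation}
Moreover $g_L(y)=\int e^{\ii sy}G_L(s)\,ds$, where $G_L(s)=L^3G_1(Ls)$ and $G_1$ is a real, even Schwartz function. Hence
\begin{equation}\label{G}
\int|s|^a|G_L(s)|\,ds\le CL^{2-a},\qquad0\le a\le\eta .
\end{equation}
By the transform of an integrable function $\kappa$ we mean $s\mapsto\int e^{\ii sy}\kappa(y)\,dy$. The next lemma is a uniform version of Wiener's local inversion lemma, with the classical proof by a Neumann series.

\begin{lemma}\label{wiener}
Let $W$ be a symmetric random variable with $\E|W|^\zeta\le K'$ and characteristic function $\varphi$. There are $s_0,C'>0$, depending only on $\zeta$ and $K'$, such that $\varphi\ge1/2$ on $[-2s_0,2s_0]$, and $\psi(s/s_0)/\varphi(s)$, extended by zero outside this interval, is the transform of a function $\kappa$ with
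$$\int(1+|y|)^\zeta|\kappa(y)|\,dy\le C' .$$
\end{lemma}
\begin{proof}
The norm $|\nu|_*=\int(1+s_0|y|)^\zeta|\nu(y)|\,dy$ is submultiplicative under convolution. Let $\omega$ be the Schwartz function with transform $\psi(s/2)$. For every real $a$,
$$\int(1+|y|)^\zeta|\omega(y)-\omega(y-a)|\,dy\le C(|a|+|a|^\zeta).$$
This follows from the mean value theorem if $|a|\le1$, and from the triangle inequality otherwise. So $\nu(y)=s_0\,\E[\omega(s_0y)-\omega(s_0y-s_0W)]$ has $|\nu|_*\le1/2$ once $s_0$ is small enough in terms of $\zeta$ and $K'$. On $[-2s_0,2s_0]$ the transform of $\nu$ is $1-\varphi$, which shows that $\varphi\ge1/2$ there. Let $\kappa_0$ be the Schwartz function with transform $\psi(s/s_0)$. Then $\kappa=\sum_{j\ge0}\kappa_0*\nu^{*j}$ has the required transform, and $|\kappa|_*\le2|\kappa_0|_*$.
\end{proof}

\begin{proof}[Proof of the second claim]
Fix a unit vector $u\in\R^{p+1}$ and an environment $i\ge1$. The main task is to estimate $u^T\Delta_iu$.

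\medskip\noindent
\textbf{Step 1}: Symmetrize and define the estimator.\\
For $l\in\{0,i\}$, let $W_l$ be the difference of two independent copies of $u^TS^l$, and let $\varphi_l(s)=\E\cos(sW_l)$ be its characteristic function. With tildes marking independent copies, form the stacked vectors
$$v=(T^Tu,-\tilde T^Tu),\qquad\mathbf e=(\epsilon,\tilde\epsilon),\qquad\mathbf a=(A_i,\tilde A_i).$$
These are independent, and in law $W_0=v\cdot\mathbf e$ and $W_i=v\cdot(\mathbf e+\mathbf a)$. We have $\n v\n\le2K$, $\E\n\mathbf e\n^\zeta\le C$, $\E\n\mathbf a\n^\eta\le C$ and $\n\E\mathbf a\n\le2\mu$, and at least one of $\mathbf e,\mathbf a$ is centred. Let $v'$ be an independent copy of $v$. Two values $B,B'$ of the transfer matrix give $T-T'=T(B-B')T'$, and therefore
\begin{equation}\label{var}
\E\n v-v'\n^2\le C\sigma^2 .
\end{equation}
The variable $D=v\cdot\mathbf a$ is symmetric, and
\begin{equation}\label{split}
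u^T\Delta_iu=\tfrac12\E D^2+\left(\E u^TS^i-\E u^TS^0\right)^2 .
\end{equation}
Split sample $l$ into $\lfloor n_l/2\rfloor\ge n/3$ pairs, and let $\hat\varphi_l(s)$ be the resulting empirical mean of $\cos(sW_l)$. Take $s_0$, $\kappa$ and $\kappa_0$ from Lemma~\ref{wiener} and its proof, applied to $W_0$. Note that $s_0$ depends only on $\zeta$ and $K$. We estimate $\E D^2$ by
$$\hat\theta_L=\int\left(\frac{\hat\varphi_i(s)}{\hat\varphi_0(s)\vee\frac12}-1\right)\psi(s/s_0)G_L(s)\,ds .$$
Let $\theta_L$ be the same integral with the ratio replaced by $\varphi_i/\varphi_0$.

\medskip\noindent
\textbf{Step 2}: Bound the stochastic error.\\
On $[-2s_0,2s_0]$ we have $\varphi_0\ge1/2$, so the two ratios differ by at most $2|\hat\varphi_i-\varphi_i|+4|\hat\varphi_0-\varphi_0|$. Since $(1-\cos x)^2\le4|x|^\zeta$, the variance of $\cos(sW_l)$ is at most $C|s|^\zeta$. Minkowski's inequality, \eqref{bern} and \eqref{G} now give
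\begin{equation}\label{stoch}
\n\hat\theta_L-\theta_L\n_t\le C\int\left(|s|^{\zeta/2}\sqrt{\frac tn}+\frac tn\right)|G_L(s)|\,ds\le C\left(L^{2-\zeta/2}\sqrt{\frac tn}+L^2\frac tn\right).
\end{equation}

\medskip\noindent
\textbf{Step 3}: Split the bias into two parts.\\
Let $\varphi_D$ be the characteristic function of $D$. By independence,
$$\varphi_i(s)-\varphi_0(s)\varphi_D(s)=\tfrac12\E\left[\left(e^{\ii sv\cdot\mathbf e}-e^{\ii sv'\cdot\mathbf e}\right)\left(e^{\ii sv\cdot\mathbf a}-e^{\ii sv'\cdot\mathbf a}\right)\right].$$
For a function $g$ define the double difference
\begin{align*}
\Box g(y)={}&g(y+v\cdot\mathbf e+v\cdot\mathbf a)-g(y+v'\cdot\mathbf e+v\cdot\mathbf a)\\
&-g(y+v\cdot\mathbf e+v'\cdot\mathbf a)+g(y+v'\cdot\mathbf e+v'\cdot\mathbf a).
\end{align*}
By Lemma~\ref{wiener} and Fubini's theorem, $\theta_L=J_1+\frac12J_2$, where
$$J_1=\int\E\left[g_L(y+D)-g_L(y)\right]\kappa_0(y)\,dy,\qquad J_2=\int\E\left[\Box g_L(y)\right]\kappa(y)\,dy .$$
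In $J_1$ write $g_L(y)=y^2-r_L(y)$, and use $\E D=0$ and $\int\kappa_0=1$. Taylor's formula and \eqref{r} give
\begin{equation}\label{J1}
|J_1-\E D^2|\le C\int\E\left[D^21_{|y|+|D|>L}\right]|\kappa_0(y)|\,dy\le CL^{2-\eta},
\end{equation}
because $\E|D|^\eta\le C$ and $\kappa_0$ decays faster than any power.

\medskip\noindent
\textbf{Step 4}: Bound the part that is due to the randomness of $B$.\\
Put $d=v-v'$ and $v_\alpha=v'+\alpha d$. For smooth $g$,
$$\Box g(y)=(d\cdot\mathbf e)(d\cdot\mathbf a)\int_0^1\!\!\int_0^1g''(y+v_\alpha\cdot\mathbf e+v_{\alpha'}\cdot\mathbf a)\,d\alpha\,d\alpha' .$$
For $g(y)=y^2$ this has mean zero, since $\mathbf e$ or $\mathbf a$ is centred. Thus $\E\,\Box g_L=-\E\,\Box r_L$. In the formula for $\Box r_L$, replace the integrand by $r_L''(y+v_\alpha\cdot\mathbf e)$. The resulting expression is linear in $\mathbf a$, so under the expectation $\mathbf a$ may be replaced by $\E\mathbf a$. We bound this expression by the first inequality in \eqref{r}, and the error of the replacement by the second. Using $\n v_\alpha\n\le2K$, independence and \eqref{var}, we obtain
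\begin{align*}
|\E\,\Box g_L(y)|\le{}&C\sigma^2\mu\,\E\left[\n\mathbf e\n1_{|y|+2K\n\mathbf e\n>L}\right]\\
&+C\sigma^2L^{-1}\E\left[\n\mathbf e\n\,\n\mathbf a\n^21_{|y|+2K\n\mathbf e\n+2K\n\mathbf a\n>L}\right].
\end{align*}
On either event, one of $|y|$, $2K\n\mathbf e\n$ and $2K\n\mathbf a\n$ exceeds $L/3$, and on the first event it is one of the first two. By Lemma~\ref{wiener} and the moment bounds,
\begin{gather*}
\int_{|y|>L/3}|\kappa(y)|\,dy\le CL^{-\zeta},\qquad\E\left[\n\mathbf e\n1_{6K\n\mathbf e\n>L}\right]\le CL^{1-\zeta},\\
\E\left[\n\mathbf a\n^21_{6K\n\mathbf a\n>L}\right]\le CL^{2-\eta}.
\end{gather*}
As $\mathbf e$ and $\mathbf a$ are independent, $|J_2|\le C\sigma^2(\mu L^{1-\zeta}+L^{-\zeta}+L^{1-\eta})$. Together with \eqref{J1} this gives
\begin{equation}\label{bias}
|\theta_L-\E D^2|\le C\left(L^{2-\eta}+\sigma^2L^{-\zeta}+\sigma^2\mu L^{1-\zeta}\right).
\end{equation}

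\medskip\noindent
\textbf{Step 5}: Choose $L$ and collect the terms.\\
Take $L=L_1\vee L_2\vee L_3\ge1$. By \eqref{rhoL}, the bound \eqref{bias} is at most $C(\rho_1+\rho_2+\rho_3)$. Since $L^\zeta\le n/t$, the second term in \eqref{stoch} is at most the first, which equals $\rho_1\vee\rho_2\vee\rho_3$.

The difference of means in \eqref{split} lies in $[-K,K]$. We estimate it by the difference of two clipped means, projected onto $[-K,K]$. The square of this estimate has $L^t$ error at most $C\sqrt{t/n}\le C\rho_1$. We have thus estimated $u^T\Delta_iu$ with $L^t$ error at most $C(\rho_1+\rho_2+\rho_3)$.

We estimate $u^T\Sigma u$ by the empirical mean of $(u^TS^0)^2\wedge L_0^2$. The truncation causes a bias of at most $CL_0^{2-\zeta}$, and the truncated variable has variance at most $CL_0^{4-\zeta}$. By \eqref{bern} the $L^t$ error is at most $CL_0^{2-\zeta}$.

A symmetric matrix is a linear function of the values of its quadratic form at the vectors $e_l$ and $(e_l+e_{l'})/\sqrt2$, $l<l'$, where $e_1,\dots,e_{p+1}$ is the standard basis. Applying the above to these vectors and to every $i$ gives a symmetric estimator $\hat M$ of $M$ with $L^t$ error at most $C\rho$. The matrix $M$ lies in the compact convex set
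$$\left\{M'\text{ symmetric}:\ \n M'\n\le3K^3,\ M'_{XX}\succcurlyeq K^{-1}I\right\}.$$
Project $\hat M$ onto this set in the Frobenius norm, which does not increase its error in that norm. The two maps in \eqref{target} are Lipschitz on the set, and their values at the projection are the required $\hat\beta$ and $\hat R$. The bound in probability follows from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{blocks}}
\label{sec:blockproof}
\begin{proof}
\textbf{Step 1}: The lower bound.\\
The pairs for $\rho_0$ and $\rho_1$ in the proof of Theorem~\ref{main} need only $L_0,L_1\ge1$, which always holds. They have deterministic $B$, so all observations are independent. There are $2n$ observations from environment 1 and at most $CN$ in total. The bounds on $\KL$ therefore change only by constant factors.

\medskip\noindent
\textbf{Step 2}: Divide within each block.\\
Fix $u$ and $i$ as before. Now put $v=T^Tu$ and $D=v\cdot(A_i-\tilde A_i)$, so that
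\begin{equation}\label{split2}
u^T\Delta_iu=\tfrac12\E D^2+\E\left[(v\cdot\E A_i)^2\right].
\end{equation}
Project the observations of a block onto $u$. Let $W$ be the difference of the two shifted values, and let $W_1,\dots,W_{m-1}$ be the differences within disjoint pairs of observational values. Define
$$\Phi(s)=\cos(sW)\sum_{j=0}^{m-1}\prod_{l=1}^j\left(1-\cos(sW_l)\right).$$
Let $\varphi_0^B$ and $\varphi_D^B$ be the conditional characteristic functions of $W_1$ and $D$ given $B$. Both take values in $[0,1]$, and $1-\varphi_0^B(s)\le Cs^2$. By conditional independence,
$$\E[\Phi\mid B]=\varphi_D^B\varphi_0^B\sum_{j=0}^{m-1}(1-\varphi_0^B)^j=\varphi_D^B\left(1-(1-\varphi_0^B)^m\right).$$
Since $2m\ge\eta$, this gives $|\E\Phi(s)-\E\cos(sD)|\le C|s|^\eta$. Also
$$|\Phi(s)-1|\le(1-\cos(sW))+2^m(1-\cos(sW_1)),$$
so $\Phi(s)$ is bounded and has variance at most $C|s|^\zeta$.

Let $\bar\Phi$ be the mean of $\Phi$ over the $n$ blocks, and put $\hat\theta=\int(\bar\Phi(s)-1)G_L(s)\,ds$ with $L=L_1$. As in \eqref{stoch}, $\n\hat\theta-\E\hat\theta\n_t\le C\rho_1$. By \eqref{G},
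$$|\E\hat\theta-\E D^2|\le CL^{2-\eta}+|\E g_L(D)-\E D^2|\le CL^{2-\eta}=C\rho_1 .$$

\medskip\noindent
\textbf{Step 3}: Estimate the remaining terms.\\
Subtract two different observational values of a block from its two shifted values. Given $B$, the two differences are independent, with mean $v\cdot\E A_i$ and second moment at most $C$. Their product therefore has mean $\E[(v\cdot\E A_i)^2]$ and second moment at most $C$. A clipped mean over the blocks estimates the last term of \eqref{split2} with $L^t$ error at most $C\sqrt{t/n}\le C\rho_1$. We estimate $\Sigma$ from the $N$ further observations, and pass to $\hat\beta$ and $\hat R$, as in Step 5 of the previous proof.
\end{proof}

\end{document}
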